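# How Far the Mean-Field Approximation Can Underestimate an Endemic G-SEIV Epidemic

Claude

*Autonomous unpublished manuscript*

## Abstract

This work compares the *Generalized Susceptible-Exposed-Infected-Vigilant (G-SEIV)* Markov process with its mean-field approximation, on strongly connected directed graphs with heterogeneous nodes. Nowzari, Preciado and Pappas conjectured that the approximation bounds the exact infection probabilities from above. We show that it can miss almost the entire epidemic. For every $\eta>0$ we construct arbitrarily large networks, with $N$ nodes, rates in $[1/N,N]$ and one initially exposed node, whose mean-field prevalence is $O(\log\log N/\log N)$ at all times and at equilibrium. Their expected exact prevalence is at least $1-\eta$ at all times between $N$ and $e^{\sqrt N}$. We then prove that this is nearly the worst case. On every network with an endemic equilibrium, the exact infection probability of each node, averaged over a sufficiently long horizon, is at most $O(\log\kappa)$ times its equilibrium value. Here $\kappa$ is $N$ divided by the smallest equilibrium infection probability. The construction shows that this factor is optimal up to $O(\log\log\kappa)$.

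## I. Introduction

Resources against a networked epidemic are usually allocated using a deterministic mean-field model, because the exact Markov process has exponentially many states. This practice is safe if the mean-field model never underestimates the disease. Nowzari, Preciado and Pappas [1] introduced the G-SEIV model and solved its mean-field allocation problems by geometric programming. They conjectured that the mean-field exposed and infected probabilities dominate the exact ones [1, Remark II.1]. The question matters most when the budget is too small for eradication. In that case the outcome of an allocation is reported through the mean-field endemic prevalence [1, Fig. 2(b)].

For the SIS model, the mean-field upper bound holds on all weighted directed graphs, as a consequence of positive correlations [2], [3]. The correlation inequality can fail for SIR [4]. The SIRS result of [5], cited in [1] in support of the conjecture, bounds a discrete-time chain by the *linearized* model, which grows exponentially above threshold. It is observed in [6] that the nonlinear discrete-time model need not be an upper bound. For homogeneous continuous-time SIRS on undirected graphs, a correlation inequality intended to give the upper bound is conjectured in [7]. Closest to our setting is [8], which replaces the mean-field SEIV equations by a closure based on Fréchet inequalities and notes the absence of formal results on their quality. To our knowledge, no earlier work shows a large and lasting underestimate for G-SEIV, or limits its size on general networks.

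Several of our tools have precedents. The construction imitates admission control in loss networks [9]. It uses synchronous excitation to switch off activity, an effect known in neuroscience [10]. The averaging argument in Lemma IV.1 is related to comparisons of constant and periodic forcing in cascades [11]. The upper bound follows a distinguished line of descent, as in the spine method for branching processes [12].

We make two contributions.

1. We disprove the conjecture by the largest possible additive margin. On suitable directed networks with heterogeneous rates, the mean-field prevalence is near zero forever, while the expected exact prevalence stays near one for a stretched-exponential time (Theorem IV.5).

2. We prove a substitute for the conjecture. For long time averages on any network above threshold, the endemic equilibrium is an upper bound up to a factor $O(\log\kappa)$ (Theorem V.1). No factor $o(\log\kappa/\log\log\kappa)$ suffices (Corollary V.2).

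Section II recalls the model and Section III states the problems. Section IV gives the construction, Section V gives the general bound, and Section VI concludes.

### Notation and Preliminaries

All graphs are unweighted, strongly connected digraphs on $N\ge2$ nodes. We write $a_{ij}=1$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. The spectral radius is $\rho(\cdot)$, and $\mathbf 1$ denotes an indicator. The letters $c$ and $C$ denote positive absolute constants whose values may change.

## II. Model description

Node $i$ has a state $X_i(t)\in\{\mathbb S,\mathbb E,\mathbb I,\mathbb V\}$. It is *contagious* in $\mathbb E$ and $\mathbb I$, and *healthy* otherwise. Its transitions are

$$\mathbb S\xrightarrow{F_i}\mathbb E\xrightarrow{\varepsilon_i}\mathbb I\xrightarrow{\delta_i}\mathbb V\xrightarrow{\gamma_i}\mathbb S,\qquad \mathbb S\xrightarrow{\theta_i}\mathbb V,$$

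where $F_i=\sum_j a_{ij}(\beta_i^E\mathbf 1_{X_j=\mathbb E}+\beta_i^I\mathbf 1_{X_j=\mathbb I})$. As in [1], all parameters are positive and $\beta_i^I\le\beta_i^E$. An *infection* is an entry into $\mathbb E$.

With $f_i=\sum_ja_{ij}(\beta_i^Ep_j^E+\beta_i^Ip_j^I)$ and $p_i^S=1-p_i^E-p_i^I-p_i^V$, the mean-field approximation is

$$\dot p_i^E=p_i^Sf_i-\varepsilon_ip_i^E,\qquad \dot p_i^I=\varepsilon_ip_i^E-\delta_ip_i^I,\qquad \dot p_i^V=\delta_ip_i^I+\theta_ip_i^S-\gamma_ip_i^V. \tag{1}$$

We consider only solutions consisting of probability vectors, and compare

$$q_i(t)\triangleq\Pr(i\text{ is contagious at time }t)\quad\text{with}\quad P_i(t)\triangleq p_i^E(t)+p_i^I(t).$$

Their averages over all nodes are the *prevalences* $q(t)$ and $P(t)$.

**Remark II.1 (Marks)** We realize the process through independent Poisson marks. Node $i$ carries $\varepsilon$-, $\delta$-, $\gamma$- and $\theta$-marks at the corresponding rates, and a mark acts if the node is in the appropriate state. Each edge into $i$ carries *contact marks* at rates $\beta_i^E$ and $\beta_i^I$. These infect a susceptible $i$ if the tail of the edge is in $\mathbb E$ or $\mathbb I$, respectively. When $\beta_i^E=\beta_i^I$, one process of contact marks serves for both. •

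## III. Problem formulation

### A. Analysis of endemic equilibria

Define

$$\tau_i\triangleq\frac{\gamma_i}{\gamma_i+\theta_i},\qquad m_i\triangleq\frac1{\varepsilon_i}+\frac1{\delta_i}+\frac1{\gamma_i},\qquad K_{ij}\triangleq\tau_ia_{ij}\Big(\frac{\beta_i^E}{\varepsilon_j}+\frac{\beta_i^I}{\delta_j}\Big).$$

An equilibrium of (1) is *endemic* if every *incidence* $J_i\triangleq\varepsilon_ip_i^{E*}$ is positive. We call $x_i\triangleq m_iJ_i$ the *load* of node $i$. The following fact is standard.

**Proposition III.1** *An endemic equilibrium exists if and only if $\rho(K)>1$. It is then unique and satisfies*

$$J_i=(1-x_i)\sum_jK_{ij}J_j,\qquad P_i^*=\Big(\frac1{\varepsilon_i}+\frac1{\delta_i}\Big)J_i\le x_i<1. \tag{2}$$

*Proof:* At an equilibrium, $p_i^E=J_i/\varepsilon_i$, $p_i^I=J_i/\delta_i$ and $p_i^V=(J_i+\theta_ip_i^S)/\gamma_i$. Hence $p_i^S=\tau_i(1-x_i)$, and the remaining equation $J_i=p_i^Sf_i$ is the first one in (2). In terms of loads it reads

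$$x_i=(1-x_i)\sum_jW_{ij}x_j,\qquad W_{ij}\triangleq m_iK_{ij}/m_j. \tag{3}$$

For an irreducible nonnegative matrix $W$, this equation has a positive solution exactly when $\rho(W)>1$, and the solution is unique [13]. Finally, $\rho(W)=\rho(K)$. ■

**Remark III.2 (Wasted contacts)** Equation (2) can be written $1/J_i=m_i+1/\sum_jK_{ij}J_j$. Each node acts as a resistance in series, because contacts that find it unavailable are wasted. These losses accumulate along long paths. Our construction times the contacts of the exact process so that few are wasted. •

The conjecture of [1] implies $q_i(t)\le P_i(t)$ when both models start from the same state. We measure its failure in two ways.

**Problem III.3 (Additive error)** Determine how large $q(t)-P(t)$ can be, and whether a large error can persist.

For the second problem, assume $\rho(K)>1$ and set

$$\kappa\triangleq\frac{N}{\min_iP_i^*},\qquad \overline m\triangleq\max_im_i.$$

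An initial outbreak can exceed the equilibrium, and the exact process eventually dies out. We therefore compare the equilibrium with averages over long finite horizons.

**Problem III.4 (Multiplicative error)** Determine the growth of

$$\Gamma(k)\triangleq\sup\ \frac1{TP_i^*}\int_0^Tq_i(t)\,dt.$$

The supremum is over all networks with $\rho(K)>1$ and $\kappa\le k$, all initial states, all nodes $i$, and all $T\ge\kappa^2\overline m$.

## IV. A network that defeats the mean-field bound

### A. Construction

Fix $\alpha\ge1$ and let $n$ be a large integer. Asymptotic notation in this section refers to $n\to\infty$. Set

$$d=n^5,\quad \Omega=d^n,\quad \lambda=\frac d{n+4},\quad \Delta=\Omega^{-10},\quad Z=\Omega^{11},\quad H=\Omega^{24},\quad \iota=\Omega^{-100}.$$

The network consists of $\Omega^{100}$ *modules*. Each module contains:

- one *source*;
- a complete $d$-ary *tree* directed toward its root, with $\Omega$ leaves at level $0$ and the root at level $n$;
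- for each leaf, a *gate* made of one *hub*, one *funnel*, $H^4$ *pool nodes*, and one *ticker* per pool node;
- $\Omega^{98}$ *outputs*.

The edges and rates are as follows. Only the edges between sources join different modules.

| Node | In-neighbors | $\beta^E$ | $\varepsilon$ | $\delta$ | $\gamma$ |
|---|---|---|---|---|---|
| source | all other sources, its outputs | $1$ | $\Omega^{-2}$ | $1$ | $1$ |
| ticker | the source | $H/\Delta$ | $H^4/\Delta$ | $H/\Delta$ | $H/\Delta$ |
| pool node | its ticker, its hub | $H^4/\Delta$ | $H^4/\Delta$ | $H/\Delta$ | $H/\Delta$ |
| hub | its leaf, all ancestors of that leaf | $H^3/\Delta$ | $H^4/\Delta$ | $H^3/\Delta$ | $H^3/\Delta$ |
| funnel | its pool nodes | $H^5/\Delta$ | $H^4/\Delta$ | $H^5/\Delta$ | $H^5/\Delta$ |
| leaf | its funnel | $\Omega^3$ | $Z$ | $1$ | $Z$ |
| tree, level $k\ge1$ | its $d$ children | $Z/n$ | $Z$ | $\lambda^k$ | $Z$ |
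| output | the root | $\alpha\Omega^{-2}$ | $\Omega^{-2}$ | $1$ | $1$ |

Hubs and outputs have $\beta^I=\beta^E$, and all other nodes have $\beta^I=\iota$. Every node has $\theta=\iota$. We call marks of rate $\iota$ *negligible*.

The graph is strongly connected, $N=(1+o(1))\Omega^{198}$, and all rates lie in $[1/N,N]$. Outputs make up a fraction $1-O(1/\Omega)$ of the nodes. Moreover, $n=\Theta(\log N/\log\log N)$.

The two contagious states play different roles in the tree. A node transmits to its parent during a brief stay in $\mathbb E$. During its long stay in $\mathbb I$ it signals to the hubs, which stop new infections from entering below it.

### B. The mean-field solution

**Lemma IV.1** *For every solution of (1), the average of $P_{\rm root}$ over any interval of length $d$ is at most $20/n$.*

*Proof:* Bars denote averages over the interval. Let $y_k$ be the largest value of $\overline{p^I}$ at level $k$. For a node at level $k\ge1$ we have $(1+P_i)p_i^S\le1$, so

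$$f_i\ge(1+P_i)p_i^Sf_i=\frac{\mathrm d}{\mathrm dt}\Big(P_i+\frac{P_i^2}2\Big)+\lambda^kp_i^I(1+P_i).$$

By Jensen's inequality, $\overline{f_i}\ge\lambda^k(y+y^2)-3/(2d)$, where $y=\overline{p_i^I}$.

For each child $j$, the second equation of (1) gives $Z\,\overline{p_j^E}\le\lambda^{k-1}y_{k-1}+1/d$. Thus $\overline{f_i}\le(d/n)\lambda^{k-1}y_{k-1}+1/n+d\iota$. Combining the two bounds,

$$y_k+y_k^2\le(1+4/n)\,y_{k-1}+n^{-2}.$$

If $y_{k-1}\le19/k$, then, since $k\le n$, the right side is at most

$$\frac{19}k+\frac{77}{k^2}\le\frac{19}{k+1}+\frac{346}{(k+1)^2}.$$

As $346<19^2$ and $y_0\le1$, induction gives $y_k\le19/(k+1)$. Finally, the root has $\overline{p^E}\le(\Omega+1)/Z\le1/n$. ■

### C. The exact process

We first show that a gate computes the logical NOR of the hub's inputs. When the hub is silent, the pool nodes are infected at scattered times and keep the funnel exposed. When the hub is active, it infects them in short synchronized bursts, and the funnel is idle in between.

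**Lemma IV.2** *Fix a gate and a time $t\ge\Delta$. There is an event of probability $1-O(H^{-1/4})$, determined by the marks in $[t-\Delta,t)$ on the gate's nodes and their incoming edges, on which the following hold for every state at time $t-\Delta$.*

*(i) If some in-neighbor of the hub is contagious throughout $[t-\Delta,t)$, then the funnel is not exposed just before $t$.*

*(ii) If all in-neighbors of the hub are healthy and the source is exposed throughout $[t-\Delta,t)$, then the funnel is exposed just before $t$.*

*Proof:* Rescale the interval to $[0,1)$. We require that no negligible mark occurs, which fails with probability $O(H^4\iota\Delta)=o(H^{-1/4})$.

(i) Put $u=H^{-11/4}$ and $s=H^{-7/2}$. Fix an in-neighbor $j$ of the hub and a pool node $a$. Consider the following pattern in an interval of length $H^{-3}$. The hub has an $\varepsilon$-, a $\delta$- and a $\gamma$-mark, in this order. It then receives a contact mark from $j$, which is its only incoming contact mark in the interval. Finally, it sends a contact mark to $a$ before its next $\varepsilon$-mark.

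The hub has $n+1$ in-neighbors, so the pattern has probability at least $ce^{-n}\ge H^{-1/8}$. If $j$ is contagious throughout, then $a$ is not susceptible immediately after the last mark. We require four conditions.

- For every $j$ and $a$, the pattern occurs in $[1-u,1-u/2]$. This fails with probability at most $(n+1)H^4e^{-cH^{1/8}}$.
- No pool node has both a $\gamma$-mark in $[1-u,1)$ and a contact mark into its ticker in $[1-3s,1)$. This fails with probability at most $H^4\cdot Hu\cdot3Hs=3H^{-1/4}$.
- The hub receives no contact mark in $[1-3s,1)$. This fails with probability at most $3(n+1)H^{-1/2}$.
- Every gate node has an $\varepsilon$-mark in each third of $[1-3s,1)$. This fails with probability $O(H^4e^{-\sqrt H})$.

Consider the interval $[1-2s,1)$. The hub is not exposed during it. A pool node with no $\gamma$-mark in $[1-u,1)$ is not susceptible during it, and the ticker of any other pool node is not exposed. Hence no pool node is infected during $[1-2s,1)$, and none is exposed during $[1-s,1)$. The funnel's $\varepsilon$-mark in $[1-s,1)$ gives (i).

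(ii) We require an $\varepsilon$-mark of the hub in $[0,1/2]$, after which the hub is never exposed. Call a pool node $a$ *lucky* if three conditions hold.

- In the interval of length $1/H$ ending at $1-2H^{-4}$, its ticker receives no contact mark. In the same interval there occur, in order, an $\varepsilon$-mark of the ticker, an $\varepsilon$-mark of $a$, $\delta$-marks of both, and $\gamma$-marks of both.
- In $[1-2H^{-4},1-H^{-4})$, a contact mark into the ticker is followed by one from the ticker to $a$.
- Neither node has an $\varepsilon$-mark in $[1-2H^{-4},1)$.

The first condition makes both nodes susceptible, so a lucky node is exposed throughout $[1-H^{-4},1)$. Pool nodes are lucky independently, each with probability at least $cH^{-3}$. Thus one is lucky with probability at least $1-e^{-cH}$.

Finally, consider $[1-H^{-9/2},1)$. With probability $1-O(H^{-1/2})$, the funnel has no $\varepsilon$-mark there, has a $\delta$-mark in the first third and a $\gamma$-mark in the second, and receives a contact mark from every pool node in the last. It is then exposed at the end. ■

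The gates make the tree follow an *ideal chain*, in which each tree node is *free* or *busy*. A busy node at level $k$ becomes free at rate $\lambda^k$. Each leaf is *probed* at rate $\Omega^3$. A probe has no effect unless the leaf and all its ancestors are free. In that case the leaf becomes busy, and each newly busy non-root node instantly makes its parent busy with probability $p\triangleq1/(n+1)$.

**Lemma IV.3** *Uniformly over initial states of the ideal chain, the root is free for an expected time $o(d)$ during $[0,d]$.*

*Proof:* Fix a node $v$ at level $k\ge1$, and let $b$ be its number of busy children. Put

$$\zeta=\frac1{(n+1)(n+2)},\qquad z=\frac1{1-\zeta},\qquad g=\frac{n+2}{n+1}.$$

Let $\Phi=gz^b$ if $v$ is free, and $\Phi=z^b$ otherwise.

A child becomes busy only when $v$ is free, and it then makes $v$ busy with probability $p$. Since $z((1-p)g+p)=g$, these transitions contribute zero drift to $\Phi$. The generator $\mathcal L$ therefore satisfies

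$$\mathcal L\Phi\le\big(\lambda^k(g-1)-b\lambda^{k-1}\zeta\big)\Phi=\zeta\lambda^k(n+2-b/\lambda)\Phi.$$

Separating the cases $b\ge(n+3)\lambda=d-\lambda$ and $b<d-\lambda$ gives

$$\mathcal L\Phi\le\zeta\lambda^k\big(-\Phi+2(n+3)z^{d-\lambda}\big).$$

Since $\Phi(0)\le2z^d$, for $t\ge1$ we obtain

$$\Pr(b(t)=d)\le z^{-d}\,\mathbf E\Phi(t)\le2(n+4)e^{-\zeta\lambda}.$$

Here $\zeta\lambda\sim n^2$, and there are at most $\Omega=e^{5n\log n}$ internal nodes. So at each time $t\ge1$, every internal node has a free child with probability $1-o(1)$.

When this holds and the root is free, some path from a leaf to the root is entirely free. The root then becomes busy at rate at least $\Omega^3p^n\ge\Omega^2$. In expectation it becomes busy at most $1+\lambda^nd\le2\Omega d$ times during $[0,d]$. The expected time spent in such states is therefore at most $2d/\Omega$. ■

**Lemma IV.4** *Uniformly over initial states of the G-SEIV process in which a module's source is exposed, the root of that module is healthy for an expected time $o(d)$ during $[0,d]$.*

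*Proof:* Call the $\beta^E$-contact marks into the leaves *probes*. Call probes and $\delta$-marks of tree nodes *slow*. In one module, slow marks have total rate at most $2\Omega^4$. Each of the following events has probability $o(1)$ during $[0,d]$.

1. The source leaves $\mathbb E$, or a negligible mark occurs on a tree node or an edge into one. The probability is $O(d\Omega^{-2})$.
2. A slow mark occurs within $2\Delta$ of another slow mark or of time $0$. The probability is $O(d\Omega^8\Delta)$.
3. The event of Lemma IV.2 fails for the gate of a probed leaf at the time of the probe. Probes are independent of the gate marks, so the probability is $O(d\Omega^4H^{-1/4})$.
4. Some tree node lacks an $\varepsilon$-mark or a $\gamma$-mark in one of the $n+1$ consecutive intervals of length $\Delta/(n+1)$ that follow time $0$ or a slow mark. The probability is $O(nd\Omega^5e^{-\Omega/(n+1)})$.

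Suppose none occurs. By induction on the level, within time $\Delta$ after time $0$ or a slow mark, every tree node is in $\mathbb S$ or $\mathbb I$. The tree then stays fixed until the next slow mark, which is at least $\Delta$ later. By Lemma IV.2, a probe infects its leaf exactly when the leaf and all its ancestors are susceptible. An exposed tree node infects its susceptible parent when a contact mark beats its $\varepsilon$-mark. This race is won with probability $(Z/n)/(Z+Z/n)=p$.

Identify $\mathbb I$ with busy, and run the ideal chain from time $\Delta$ with the same slow marks and race outcomes. If a slow mark arrives before a sequence of races ends, use independent outcomes from then on. Outside the four events, the two processes agree except within time $\Delta$ after a slow mark. The expected total length of these intervals is $O(d\Omega^4\Delta)$. Lemma IV.3 completes the proof. ■

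**Theorem IV.5 (Solution to the additive problem)** *For every $\eta\in(0,1)$ there are a constant $C_\eta$ and G-SEIV networks with arbitrarily large $N$, all rates in $[1/N,N]$, $\rho(K)>1$ and $\kappa\le N^C$, with the following property. If one designated node is initially exposed and all others are susceptible, then*

$$q(t)\ge1-\eta\qquad\text{for all }N\le t\le e^{\sqrt N}.$$

*The mean-field solution from the same state and the endemic equilibrium satisfy*

$$\sup_{t\ge0}P(t)\le C_\eta\frac{\log\log N}{\log N},\qquad P^*\le C_\eta\frac{\log\log N}{\log N}.$$

*Proof:* Use the network above with $\alpha=2/\eta$, and designate a source. Write $\varepsilon=\Omega^{-2}$.

*Equilibrium.* Between any two sources $W_{ij}=K_{ij}\ge2$, so $\rho(K)>1$. Applying (3) to the source of smallest load shows that every source has load at least $1/2$.

Along any edge from $j$ to $i$, (3) gives $x_i\ge\frac12\min(1,W_{ij})x_j$. Tree edges have $W_{ij}\ge1/(4d)$, and all edges have $W_{ij}\ge N^{-C}$. Every node is reached from a source through at most $n$ tree edges and five other edges. Hence $x_i\ge N^{-C}$ for all $i$, and (2) gives $\kappa\le N^C$.

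*Mean-field prevalence.* An output satisfies $\dot p^E\le\alpha\varepsilon P_{\rm root}-\varepsilon p^E$ and $p^I\le\varepsilon$. Splitting the past into intervals of length $d$ and applying Lemma IV.1 gives

$$p^E(t)\le\frac{\alpha\varepsilon\cdot20d/n}{1-e^{-\varepsilon d}}\le\frac{21\alpha}n.$$

The lemma also applies to the constant endemic solution, so $p^{E*}\le20\alpha/n$. Thus $P(t)$ and $P^*$ are at most $22\alpha/n$.

*Survival of the sources.* Let $\mathcal W_j=[jd,(j+1)d]$. Call a source *$j$-good* if it has no $\varepsilon$- or $\theta$-mark in $\mathcal W_j\cup\mathcal W_{j+1}$, and the successive thirds of $\mathcal W_j$ contain one of its $\delta$-marks, one of its $\gamma$-marks, and a $\beta^E$-contact mark from every other source. For fixed $j$ these events are independent across sources. Each has probability $1-o(1)$, since $\Omega^{100}e^{-d/3}\to0$.

If some source is exposed throughout $\mathcal W_j$, then every $j$-good source is exposed throughout $\mathcal W_{j+1}$. The designated source stays exposed throughout $\mathcal W_0$ with probability $1-o(1)$. The probability that no source is $j$-good is at most $2^{-\Omega^{100}}$. Since $\sqrt N\sim\Omega^{99}$, any given source is exposed at time $jd$ with probability $1-o(1)$, uniformly for $1\le j\le e^{\sqrt N}$.

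*Exact prevalence.* Let $r(t)$ be the probability that a given root is healthy. By Lemma IV.4 and the Markov property, $r$ has average $o(1)$ on each of these intervals $\mathcal W_j$, uniformly in $j$.

Let $\psi(t)$ be the probability that an output of this root is exposed. Its probabilities of being in $\mathbb I$ and $\mathbb V$ are at most $\varepsilon$ and $\varepsilon+\iota$. Hence

$$\dot\psi\ge\alpha\varepsilon(1-3\varepsilon-r)-(1+\alpha)\varepsilon\psi.$$

The integrating factor $e^{(1+\alpha)\varepsilon t}$ changes by a factor $1+o(1)$ on each $\mathcal W_j$. Integration gives $\psi(t)\ge\alpha/(1+\alpha)-o(1)$ uniformly for $N\le t\le e^{\sqrt N}$. Since $\alpha/(1+\alpha)>1-\eta/2$ and almost all nodes are outputs, $q(t)\ge1-\eta$ for large $n$. ■

## V. A bound for all networks

The gates gain their advantage by choosing an entirely free path among many candidates. A path of large total occupancy is exponentially unlikely to be free, and a network has only $N$ entry points. This suggests that the gain is at most logarithmic. The next theorem confirms this for arbitrary cycles, delays and vaccination rates.

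**Theorem V.1 (Endemic upper bound)** *There is an absolute constant $C$ such that, for every G-SEIV network with $\rho(K)>1$, every initial state, every node $i$ and every $T\ge\kappa^2\overline m$,*

$$\frac1T\int_0^Tq_i(t)\,dt\le C\,(\log\kappa)\,P_i^*.$$

*Proof:* See the Appendix. ■

**Corollary V.2 (Bounds for the multiplicative problem)** *For all large $k$,*

$$c\,\frac{\log k}{\log\log k}\le\Gamma(k)\le C\log k.$$

*Proof:* The upper bound is Theorem V.1. For the lower bound, take $\eta=1/2$ in Theorem IV.5, whose construction works for every large $n$. Choose the largest $n$ with $N^C\le k$, so that $n=\Theta(\log k/\log\log k)$. Take $T=e^{\sqrt N}\ge\kappa^2\overline m$. The average of $q$ over $[0,T]$ is at least $1/2-o(1)$, while $P^*=O(1/n)$. Hence some node has ratio at least $cn$. ■

**Remark V.3 (Resource allocation)** For any allocation that leaves $\rho(K)>1$, the mean-field endemic prevalence certifies the time-averaged exact prevalence up to a factor $O(\log\kappa)$. No constant factor is valid on all networks. Our example is above threshold, so it does not contradict the eradication results of [1]. •

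## VI. Conclusions

The mean-field G-SEIV model can predict an almost healthy population while the exact process keeps almost everyone contagious. For long time averages, the worst-case factor by which the endemic equilibrium is exceeded is $(\log\kappa)^{1+o(1)}$.

Three limitations remain. Our bounds differ by a factor $\log\log\kappa$. We do not know whether $\kappa$ can be replaced by $N$ in Theorem V.1. Finally, the example is asymptotic, and it uses directed edges and widely separated rates. It does not settle the homogeneous undirected case or the SIRS conjecture of [7].

## Appendix

### Proof of Theorem V.1

Throughout, we use $x_v\ge P_v^*\ge N/\kappa$ and $J_v\ge1/(\kappa\overline m)$.

**Step 1: Deferring vaccination outcomes.** Give each healthy node $v$ a clock of rate $\gamma_v+\theta_v$. At each ring, the node becomes susceptible with probability $\tau_v$ and vigilant otherwise. This reproduces the rates between $\mathbb S$ and $\mathbb V$. Let contacts arrive at rate $F_v$ in every state.

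Call a healthy node *ready* if its clock has rung since the latest of time $0$, its last recovery and its last contact. Otherwise call it *waiting*. The outcome of the last ring of a ready node has affected nothing yet. It can therefore be drawn at the next contact, which infects with probability $\tau_v$.

A waiting node is vigilant, unless it has been susceptible since time $0$ without a ring. The last such exception disappears at a stopping time of mean at most $N\overline m\le T\min_vP_v^*$. By the strong Markov property, it suffices to study the chain with states ready, $\mathbb E$, $\mathbb I$ and waiting, from an arbitrary initial state.

We construct this chain from a Poisson process of points $(t,y,\text{schedule})$ on each edge from $u$ to $v$. The intensity is Lebesgue measure in $(t,y)\in(0,\infty)^2$. A *schedule* consists of a coin with success probability $\tau_v$ and exponential durations of rates $\varepsilon_v$, $\delta_v$ and $\gamma_v+\theta_v$, all independent.

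A point *takes effect* if, just before $t$, node $v$ is ready and $y\le\beta_v^E\mathbf 1_{X_u=\mathbb E}+\beta_v^I\mathbf 1_{X_u=\mathbb I}$. If the coin succeeds, $v$ passes through $\mathbb E$, $\mathbb I$ and waiting with the given durations. If it fails, $v$ only waits. Nodes that are not ready at time $0$ receive fresh durations. The filtration reveals each point, with its schedule, at its time. Infections of $v$ have predictable intensity $\phi_v=\tau_vF_v\mathbf 1_{v\text{ ready}}$.

Let $A_v$ be the expected number of infections of $v$ in $(0,T]$, and put

$$G\triangleq\max_v\frac{A_v}{TJ_v}.$$

The expected contagious time of $v$ is at most $(A_v+1)P_v^*/J_v\le(G+1)TP_v^*$. It remains to prove $G\le C\log\kappa$. From now on, $i$ denotes a node attaining the maximum.

**Step 2: Blocks.** The *slow stage* of $v$ is $\mathbb E$, $\mathbb I$ or waiting, according to which of $\varepsilon_v,\delta_v,\gamma_v$ is smallest. Let $r_v\in\{\varepsilon_v,\delta_v,\gamma_v+\theta_v\}$ be its exit rate. Choose $\mu_v\in\{2^l:l\in\mathbb Z\}$ with $1/128<r_v\mu_v\le1/64$. The *blocks* of $v$ are the intervals $[l\mu_v,(l+1)\mu_v)$, $l\ge0$. Blocks of different nodes are regarded as distinct.

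A schedule is *long* if it passes through the slow stage and stays there for longer than $\mu_v$. Otherwise it is *short*. Once a long schedule takes effect in a block, $v$ is not ready again in that block.

Let $\ell_v$ be the probability that a schedule is long, and put $\omega_v=\tau_v/\ell_v$. Thus $\omega_v$ is the ratio between the intensity of infections and that of long schedules taking effect. At most one long schedule takes effect per block, which gives:

(∗) After any stopping time, the conditional expected number of further infections of $v$ in a given block is at most $\omega_v$.

In all three cases, $\omega_vr_v=e^{r_v\mu_v}\min(\varepsilon_v,\delta_v,\gamma_v)\le6/m_v$. The number $n_v$ of blocks meeting $[0,T]$ is at most $129r_vT$. Hence, with $c_0=800$,

$$A_v\le n_v\omega_v\le c_0TJ_v/x_v. \tag{4}$$

For a block $B$ of $v$, define

$$\Lambda_B(t)=\int_{B\cap[0,t]}\frac{\phi_v(s)}{\omega_v}\,ds,\qquad M_B(t)=e^{\Lambda_B(t)}\,\mathbf 1_{\text{no long schedule takes effect at }v\text{ in }B\cap[0,t]}.$$

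A product of $M_B$ over distinct blocks grows exponentially at exactly the rate at which it jumps to zero. Intensities are bounded, so every such product is a martingale starting from $1$.

**Step 3: Walks and lines of descent.** By (2), the numbers $(1-x_v)K_{vu}J_u/J_v$ are transition probabilities from $v$ to $u$. Run this Markov chain from $i$. Write its trajectory so far in reverse order as $\sigma=(v_0,\dots,v_L)$, with $v_L=i$, and set

$$K_\sigma=\prod_{k=1}^LK_{v_kv_{k-1}},\qquad x(\sigma)=\sum_{k=1}^Lx_{v_k}.$$

Stop as soon as $x_{v_0}\ge1/4$ or $x(\sigma)\ge1/4$. Let $\Pi$ be the finite set of possible stopped trajectories, and let $\Sigma$ be the set of possible trajectories before stopping.

All these trajectories have $x(\sigma)<1/2$. Each therefore occurs with probability at least $K_\sigma J_{v_0}/(2J_i)$. The probabilities on $\Pi$ sum to one, and the expected final value of $x(\sigma)$ is at most $1/2$. Consequently,

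$$\sum_{\sigma\in\Pi}K_\sigma J_{v_0}\le2J_i,\qquad\sum_{\sigma\in\Sigma}K_\sigma J_{v_0}x_{v_0}\le J_i. \tag{5}$$

A *line of type $\sigma$* is a sequence of infections of $v_0,\dots,v_L$ at times $t_0<\dots<t_L\le T$, each caused by the previous one. Initially contagious nodes count as infected at time $0$. A line is *terminal* if $\sigma\in\Pi$ and $t_0>0$.

We count lines with the multivariate Mecke formula [14, Ch. 4]. For a Poisson process $\mathcal P$ of $\sigma$-finite intensity $\mathsf m$ and a measurable $f\ge0$, it states that

$$\mathbf E\sum_{z_0,\dots,z_L\in\mathcal P\text{ distinct}}f(z_0,\dots,z_L;\mathcal P)=\int\mathbf E f\big(z_0,\dots,z_L;\mathcal P\cup\{z_0,\dots,z_L\}\big)\prod_k\mathsf m(dz_k).$$

For points to form a line, the first must take effect and all coins must succeed. In addition, each $y_k$ with $k\ge1$ must be at most the contact rate prescribed by schedule $k-1$ after the delay $t_k-t_{k-1}$.

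The *itinerary* $\xi$ records the type, the offsets $s_k=t_k-t_0$, the values $y_1,\dots,y_L$ and all durations. Integrating the constraints for $k\ge1$ one at a time gives a measure $\nu_\sigma$ on itineraries. It does not depend on $t_0$ and has total mass $K_\sigma$. Therefore

$$\mathbf E\sum_{\text{lines of type }\sigma,\ t_0>0}f\ \le\ \int_0^T\!\!\int\mathbf E\big[\phi_{v_0}(t)f^{t,\xi}\big]\,\nu_\sigma(d\xi)\,dt. \tag{6}$$

Here $f^{t,\xi}$ is evaluated after inserting the points of $\xi$ with $t_0=t$. The insertion does not affect the process before $t$.

In particular, suppose a predictable rule selects some infections of $v_0$. The expected number of lines of type $\sigma$ starting from them is at most $K_\sigma$ times their expected number. The same integration bounds the expected number of lines of type $\sigma$ from an initial infection by $K_\sigma$.

Lines of type $\sigma$ starting from short infections in $(0,T]$ have expected number at most $K_\sigma A_{v_0}/64$. Indeed, an infection is short with probability at most $1/64$, and conditioning on this increases neither of its mean contagious durations.

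**Step 4: Discarding four classes of lines.** Trace each infection of $i$ in $(0,T]$ backward until its line is terminal or reaches time $0$. This assigns one line to each infection, so the expected number of assigned lines is $GTJ_i$. The part of a terminal line from any step $k\ge1$ onward has type in $\Sigma$.

*(a) Lines reaching time $0$.* By (5), their expected number is at most

$$\sum_{\sigma\in\Pi\cup\Sigma}K_\sigma\le3\kappa^2\overline mJ_i\le3TJ_i.$$

*(b) Terminal lines with $x_{v_0}\ge1/4$.* By (4) and (5), their expected number is at most $8c_0TJ_i$.

*(c) Terminal lines with many weak steps.* Put $h=G/(64c_0)$. An infection of $v$ at time $t$ in block $B$ is *early* if $\Lambda_B(t)<hx_v$. By (4), the expected number of early infections of $v$ is at most $n_v\omega_vhx_v\le GTJ_v/64$.

Call a step *weak* if its infection is early or short. By Step 3,

$$\mathbf E\sum_{\text{terminal lines}}\ \sum_{k\ge1\text{ weak}}x_{v_k}\le\sum_{\sigma\in\Sigma}x_{v_0}K_\sigma\frac{GTJ_{v_0}}{32}\le\frac{GTJ_i}{32}.$$

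The lines whose weak steps $k\ge1$ have total load at least $1/8$ thus have expected number at most $GTJ_i/4$.

*(d) Terminal lines with an exceptional step.* This class accounts for the possibility that lines start at rare, unusually favorable times. Let $K_u$ be the sum of $K_\sigma$ over all $\sigma\in\Pi$ with $v_0=u$. If $K_u>0$, let $\nu_u$ be the corresponding sum of the $\nu_\sigma$, divided by $K_u$. This is a probability measure. Define

$$\mathcal A(\xi,t)=\{v_k:\ k\ge1,\ \text{step }k\text{ is long, and }t,\ t+s_k\text{ lie in the same block of }v_k\}.$$

Fix a block $B$ of a node $v$. If $\mu_w\ge\mu_v$, then $B$ lies inside a single block $B^w$ of $w$, because the blocks are dyadic. Hence the set $\mathcal A(\xi,t)\cap\{w:\mu_w\ge\mu_v\}$ decreases as $t$ runs through $B$. Let $\mathfrak A(\xi,B)$ be the collection of its values, of which there are at most $N+1$. Put

$$Y_B(t)=\sum_{u:K_u>0}\int\sum_{\mathcal A\in\mathfrak A(\xi,B)}\ \prod_{w\in\mathcal A}M_{B^w}(t)\ \nu_u(d\xi).$$

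This is a nonnegative martingale with $Y_B(0)\le2N^2$. By the maximal inequality, it exceeds $\kappa^2$ at some time with probability at most $2N^2/\kappa^2\le2x_v^2$.

Call an infection of $v$ in $B$ *exceptional* if it occurs strictly after $Y_B$ first exceeds $\kappa^2$. By (∗) and (4), the expected number of exceptional infections of $v$ is at most $2x_v^2n_v\omega_v\le2c_0TJ_vx_v$. By (5), terminal lines with an exceptional step $k\ge1$ have expected number at most $2c_0TJ_i$.

**Step 5: The remaining lines.** Consider a terminal line outside these classes, with starting time $t$ and itinerary $\xi$. Let $B_k$ be the block of $v_k$ containing $t_k$. The line has two properties.

First, its long steps lie in distinct blocks, and $M_{B_k}(t_k-)=e^{\Lambda_{B_k}(t_k)}$ because $v_k$ is ready just before $t_k$. The line is outside (b) and (c), so its steps $k\ge1$ that are long and not early have total load at least $1/8$. Hence

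$$\Psi\triangleq\prod_{k\ge1\text{ long}}M_{B_k}(t_k-)\ge e^{h/8}.$$

Second, suppose $\mathcal A(\xi,t)\neq\emptyset$. Let $v$ be its element with the smallest $\mu_v$, breaking ties by index, and let $B$ be the block of $v$ containing $t$. The line infects $v$ in $B$ after time $t$, and this infection is not exceptional. So the following condition holds:

$$\mathcal A(\xi,t)=\emptyset\quad\text{or}\quad Y_B(t-)\le\kappa^2. \tag{7}$$

Condition (7) depends only on $\xi$, $t$ and the process before $t$.

Apply (6) to $e^{-h/8}\Psi$, restricted to itineraries that satisfy (7) and whose long steps lie in distinct blocks. For fixed $(t,\xi)$, the inserted points are deterministic and the other points remain Poisson. The product of the $M_{B_k}$ over long steps, each stopped just before $t_k$, is then a supermartingale: it is compensated for the Poisson points, and an inserted point can only make it jump to zero. Blocks that begin after $t$ contribute $1$ at time $t-$. The conditional expectation of $\Psi$ given the process before $t$ is therefore at most

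$$\prod_{w\in\mathcal A(\xi,t)}M_{B^w}(t-).$$

We integrate this product against $\nu_u$, under condition (7). Itineraries with $\mathcal A(\xi,t)=\emptyset$ contribute at most $1$. Those that select a given node $v$ have $\mathcal A(\xi,t)\in\mathfrak A(\xi,B)$. They contribute at most $Y_B(t-)$, and only when this value is at most $\kappa^2$. The integral is thus at most $1+N\kappa^2\le2\kappa^3$.

By (5), the expected number of remaining lines is at most

$$2\kappa^3e^{-h/8}\sum_uK_uA_u\le4\kappa^3e^{-h/8}\,GTJ_i.$$

Adding the five bounds and dividing by $TJ_i$ gives

$$G\le3+10c_0+\frac G4+4\kappa^3e^{-G/(512c_0)}\,G.$$

If $G\ge512c_0\log(16\kappa^3)$, the last term is at most $G/4$, and so $G\le6+20c_0$. Since $\kappa\ge2$, in either case $G\le C\log\kappa$. ■

## References

[1] C. Nowzari, V. M. Preciado, and G. J. Pappas, "Optimal resource allocation for control of networked epidemic models," *IEEE Transactions on Control of Network Systems*, vol. 4, no. 2, pp. 159–169, 2017.

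[2] E. Cator and P. Van Mieghem, "Nodal infection in Markovian susceptible-infected-susceptible and susceptible-infected-removed epidemics on networks are non-negatively correlated," *Physical Review E*, vol. 89, p. 052802, 2014.

[3] P. L. Simon and I. Z. Kiss, "On bounding exact models of epidemic spread on networks," *Discrete and Continuous Dynamical Systems B*, vol. 23, no. 5, pp. 2005–2020, 2018.

[4] P. M. Rodriguez, A. Roldán-Correa, and L. A. Valencia, Comment on [2], *Physical Review E*, vol. 98, no. 2, 2018, arXiv:1807.06909.

[5] N. Azizan Ruhi and B. Hassibi, "SIRS epidemics on complex networks: Concurrence of exact Markov chain and approximated models," arXiv:1503.07576, 2015.

[6] N. Azizan Ruhi, H. J. Ahn, and B. Hassibi, "Analysis of exact and approximated epidemic models over complex networks," arXiv:1609.09565, 2016.

[7] S. Ottaviano and S. Bonaccorsi, "Some aspects of the Markovian SIRS epidemic on networks and its mean-field approximation," arXiv:1912.11287, 2019.

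[8] N. J. Watkins, C. Nowzari, and G. J. Pappas, "Robust economic model predictive control of continuous-time epidemic processes," arXiv:1707.00742, 2017.

[9] F. P. Kelly, "Loss networks," *Annals of Applied Probability*, vol. 1, no. 3, pp. 319–378, 1991.

[10] B. S. Gutkin, C. R. Laing, C. L. Colby, C. C. Chow, and G. B. Ermentrout, "Turning on and off with excitation: The role of spike-timing asynchrony and synchrony in sustained neural activity," *Journal of Computational Neuroscience*, vol. 11, pp. 121–134, 2001.

[11] R. Massas and M. Margaliot, "Gain of entrainment in nonlinear cascades," arXiv:2608.15214, 2026.

[12] R. Lyons, R. Pemantle, and Y. Peres, "Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes," *Annals of Probability*, vol. 23, no. 3, pp. 1125–1138, 1995.

[13] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Mathematical Biosciences*, vol. 28, pp. 221–236, 1976.

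[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
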